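\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\tol}{\mathtt{tol}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}

\title{\textbf{A Regularized Proximal Newton Method of Optimal Order without Strong Stationarity}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\textbf{Abstract.} We propose an inexact regularized proximal Newton method for the sum of a twice continuously differentiable function $f$ and a convex function $\varphi$. Suppose that, near one accumulation point, $\nabla^2 f$ is H\"older continuous with exponent $\delta$ and an error bound of order $q>1/(1+\delta)$ holds for the set of ordinary stationary points. We show that the iterates and the residuals then converge with Q-order $(1+\delta)q$. No strong stationarity, curvature condition, Kurdyka--\L ojasiewicz inequality or semismoothness is assumed, and the method does not know $q$. The order is optimal among all second-order methods, including randomized ones. For $q\le 1/(1+\delta)$, no deterministic method can guarantee superlinear convergence. We also bound the work per iteration and show that this bound is sharp for $q<1$.

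\section{Introduction}

The subject of this paper is the composite program
\begin{equation}\label{problem}
\min_{x\in\R^n}F(x):=f(x)+\varphi(x),
\end{equation}
whose data are required to have the following properties.

\begin{assumption}\label{A1}
\begin{enumerate}[(a)]
\item $\varphi\colon\R^n\to\R\cup\{\infty\}$ is proper, lower semicontinuous and convex.
\item $f$ is of class $C^2$ on a neighbourhood of the closure $\Omega$ of $\dom\varphi$.
\item $\inf F>-\infty$.
\end{enumerate}
\end{assumption}

\noindent
This covers the model $f(x)=\psi(Ax-b)$ of vom Dahl and Kanzow \cite{DK}, and with it sparse regression and image restoration with nonconvex losses. The set $S^*$ of stationary points is the zero set of the residual
\[
r(x):=x-\prox_\varphi(x-\nabla f(x)),\qquad x\in\Omega .
\]
We ask whether a local H\"olderian error bound
\begin{equation}\label{EB}
\beta\dist(x,S^*)\le\|r(x)\|^q,\qquad \beta>0,\quad q\in(0,1],
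\end{equation}
is by itself enough for superlinear convergence, and which order it permits.

\subsection{Related Work}

For convex $f$, Yue, Zhou and So \cite{YZS} proved superlinear convergence of a regularized proximal Newton method under \eqref{EB} with $q=1$. Mordukhovich et al.\ \cite{MYZZ} extended this to $q>1/2$.

For nonconvex $f=\psi(A\cdot{}-b)$, Liu et al.\ \cite{LPWY} and vom Dahl and Kanzow \cite{DK} replace $S^*$ in \eqref{EB} by the set
\[
X^*:=\{x\in S^*\mid\nabla^2\psi(Ax-b)\succeq0\}
\]
of strongly stationary points. The method of \cite{DK} uses no line search and regularizes with a power $\vartheta$ of the residual. Its main theorem concerns the iterates at which the residual has dropped by a fixed factor. Suppose that they accumulate at a point of $X^*$, near which $\nabla^2\psi$ is Lipschitz continuous and the error bound for $X^*$ holds with $q>\max\{\vartheta,1-\vartheta\}$. Then all iterates converge and, for sufficiently accurate subproblem solutions, the residuals have order $q+\vartheta$. This number is always below $2q$. Moreover, $X^*$ can be empty even if $F$ is strongly convex.

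The best orders known to us also rest on curvature conditions for $f$. Liu, Pan and Qian \cite{LPQ} reach the order $2q$ by cubic regularization. Their error bound refers to those stationary points $x$ at which $(y-x)^\top\nabla^2f(x)(y-x)\ge0$ for all $y$ in the range of $\prox_\varphi$. Lee and Wright \cite{LW} allow a $\delta$-H\"older Hessian and reach the order $(1+\delta)q$ if the damping exponent is tuned to $q$. Their conditions force $\nabla^2f$ to be positive semidefinite at the limit.

Without such curvature conditions, other hypotheses have been used. Theorem~4.4 of \cite{LPWY} assumes \eqref{EB} with $q>1$, which holds only in trivial cases because $r$ is locally Lipschitz continuous, cf.\ \cite{LW}. Zhu \cite{Zhu} assumes higher-order metric subregularity. Under a Kurdyka--\L ojasiewicz (KL) inequality with exponent $1/2$, the order $4/3$ is shown in \cite{QP,LPQ}. Fischer's framework \cite{Fis} treats $q=1$, but postulates subproblem solutions within $O(\dist(x^k,S^*))$ of the iterate. The LP-Newton method \cite{FFH} needs further conditions, such as a piecewise error bound for complementarity systems \cite{FHIS}.

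\subsection{Our Contributions}

Let $\nabla^2f$ be locally $\delta$-H\"older continuous, and put $\rho:=(1+\delta)q$.
\begin{enumerate}[(i)]
\item If $\rho>1$ and \eqref{EB} holds near one accumulation point, our method converges with Q-order $\rho$ (Theorem~\ref{main}). The limit may be nonisolated and may be a saddle point. For Lipschitz Hessians, this removes strong stationarity from the theorem of \cite{DK} and raises the order from $q+\vartheta$ to $2q$. It also attains the orders of \cite{LPQ,LW} without their curvature conditions. Cubic regularization alone does not achieve this (Example~\ref{ex}).
\item Neither the order $\rho$ nor the condition $\rho>1$ can be improved, even for convex problems in one variable (Theorem~\ref{lower1}).
\item Eventually, $f$ and its derivatives are evaluated at one point per iteration. The remaining work is bounded in Theorem~\ref{cost}. Under the hypotheses of \cite{DK}, it is one convex subproblem. At local minimizers of Luo--Tseng type, a dimension-independent number of proximal steps per halving of the residual is added. In the other cases a grid scan may be needed, whose cost is exponential in $n$. For $q<1$, this cost is unavoidable for deterministic methods (Theorem~\ref{lower2}).
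\end{enumerate}

Several ingredients are borrowed. The convex subproblem combines the eigenvalue shift of \cite{UY,LPWY} with the regularization of \cite{NP,GN,LPQ}. Tests on the decrease of the residual occur in \cite{MYZZ,DK}. The principle that a short step which nearly solves the linearized problem gives fast convergence goes back to \cite{Fis,FFH}. What we add is a finite procedure that finds such a step from \eqref{EB} alone, without knowledge of $q$ or $\beta$. The lower bounds use resisting oracles in the sense of \cite{NY}. A doubly logarithmic lower bound for smooth strongly convex problems of high dimension is given in \cite{ASS}.

\subsection{Notation}

Vectors carry the Euclidean norm and matrices the spectral norm. We write $B_\varepsilon(x)$ for a closed ball, $\lambda_{\min}$ for the least eigenvalue, and $a_+:=\max\{a,0\}$. The letter $c$ denotes positive constants that may change from line to line but never depend on iteration counters.

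\section{Preliminaries}

For $x\in\dom\varphi$, let $\partial F(x)=\nabla f(x)+\partial\varphi(x)$. The map $\prox_\varphi$ is nonexpansive, and $y=\prox_\varphi(z)$ is equivalent to $z-y\in\partial\varphi(y)$. Thus $r$ is continuous on $\Omega$, and $S^*$ is a closed subset of $\dom\varphi$. Every $v\in\partial F(x)$ satisfies $x=\prox_\varphi(x-\nabla f(x)+v)$, so that
\begin{equation}\label{rv}
\|r(x)\|\le\dist(0,\partial F(x)).
\end{equation}
If $\varphi$ has an $M$-Lipschitz gradient, then $r(x)=\nabla f(x)+\nabla\varphi(x-r(x))$, and hence
\begin{equation}\label{vr}
\|\nabla F(x)\|\le(1+M)\|r(x)\|.
\end{equation}

We also need two facts about proximal gradient steps. For $x\in\dom\varphi$, $g\in\R^n$ and $\mu\ge1$, put $x_\mu:=\prox_{\varphi/\mu}(x-g/\mu)$. Then
\begin{gather}
\|x_\mu-x\|\le\|x_1-x\|\le\mu\|x_\mu-x\|,\label{pg1}\\
g^\top(x_\mu-x)+\varphi(x_\mu)-\varphi(x)\le-\mu\|x_\mu-x\|^2.\label{pg2}
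\end{gather}
The first is \cite[Theorem 10.9]{Beck}. The second is the subgradient inequality at $x_\mu$.

\section{The Algorithm and its Basic Properties}

The parameters are $\delta\in(0,1]$, $\eta\in(0,1)$ and a sequence with
\[
1\le\nu_k\le\nu_{k+1}\le\nu_k+1\qquad(k\ge0),
\]
for instance a constant or a slowly diverging one. At a nonstationary iterate $x^k\in\dom\varphi$, set
\begin{gather*}
r_k:=\|r(x^k)\|,\quad H_k:=\nabla^2f(x^k),\quad\Lambda_k:=[-\lambda_{\min}(H_k)]_+,\quad\ell_k:=2+\|H_k\|,\\
m_k(y):=f(x^k)+\nabla f(x^k)^\top(y-x^k)+\tfrac12(y-x^k)^\top H_k(y-x^k).
\end{gather*}
We first minimize the convex function $\hat m_k+\varphi$, where
\[
\hat m_k(y):=m_k(y)+\frac{\Lambda_k}2\|y-x^k\|^2+\frac{\nu_k}{2+\delta}\|y-x^k\|^{2+\delta}.
\]
An inexact solution $y^k$ has to satisfy
\begin{equation}\label{inexact}
\dist\big(0,\nabla\hat m_k(y^k)+\partial\varphi(y^k)\big)\le\frac{\nu_k}2\|y^k-x^k\|^{1+\delta},
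\end{equation}
which implies $y^k\ne x^k$. We keep $y^k$ if the shift is dominated by the regularization:
\begin{equation}\label{test}
\Lambda_k\le\nu_k\|y^k-x^k\|^\delta.
\end{equation}
Otherwise we turn to the unshifted model and its residual,
\[
P_k(z):=\prox_\varphi(z-\nabla m_k(z)),\qquad R_k(z):=z-P_k(z).
\]
The map $R_k$ is $\ell_k$-Lipschitz on $\R^n$, satisfies $R_k(x^k)=r(x^k)$, and requires no new information about $f$.

The model may have no stationary point near $x^k$, and descent on it may lead far away. We therefore halve a bound on $\|R_k\|$ repeatedly, each time by a short move, and stop when the bound is comparable to the Taylor error. Put $\tau_j:=2^{-j}r_k$, and call $z$ \emph{admissible at stage $j$} if
\[
\|R_k(z)\|\le\tau_j/2\qquad\text{and}\qquad\|z-x^k\|^{1+\delta}\le\tau_j .
\]

\begin{algo}[Correction]\label{corr}
Set $z^0:=x^k$. Stage $j=0,1,2,\dots$ consists of the following steps.
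\begin{enumerate}[label=(C\arabic*),leftmargin=*]
\item If $\tau_j\le\nu_k\|z^j-x^k\|^{1+\delta}$, return $P_k(z^j)$.
\item Generate $w^0:=P_k(z^j)$ and $w^{i+1}:=\prox_{\varphi/\ell_k}(w^i-\nabla m_k(w^i)/\ell_k)$. As soon as some $w^i$ with $i\le\nu_k$ is admissible and satisfies $\|w^i-z^j\|\le\nu_k\tau_j$, set $z^{j+1}:=w^i$ and end the stage.
\item If (C2) fails, scan the points $z$ of the grid $z^j+\frac{\tau_j}{2\ell_k\sqrt n}\mathbb Z^n$ with $\|z-x^k\|^{1+\delta}\le\tau_j$, in the order of nondecreasing distance from $z^j$. Let $z^{j+1}$ be the first admissible one. If there is none, return $P_k(z^j)$.
\end{enumerate}
\end{algo}

\begin{algo}[Corrected proximal Newton method]\label{alg}
Choose $x^0\in\dom\varphi$. For $k=0,1,2,\dots$, stop if $r_k=0$, and otherwise proceed as follows.
\begin{enumerate}[label=(S\arabic*),leftmargin=*]
\item Compute $y^k$ satisfying \eqref{inexact}.
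\item If \eqref{test} holds, set $\hat x^k:=y^k$. Otherwise let $\hat x^k$ be the output of Algorithm~\ref{corr}.
\item If $\|r(\hat x^k)\|\le\eta r_k$ and $F(\hat x^k)\le F(x^k)+r_k$, set $x^{k+1}:=\hat x^k$ and call the iteration \emph{successful}.
\item Otherwise set $u:=x^k$ and $\mu:=1$. While $\|r(u)\|>\eta r_k$, compute $u^+:=\prox_{\varphi/\mu}(u-\nabla f(u)/\mu)$, replace $u$ by $u^+$ if $F(u^+)\le F(u)-\frac\mu2\|u^+-u\|^2$, and double $\mu$ if not. Finally set $x^{k+1}:=u$.
\end{enumerate}
\end{algo}

\noindent
We write $d^k:=\hat x^k-x^k$. Our first lemma shows that this step can be computed.

\begin{lemma}\label{basic}
Let $r_k>0$.
\begin{enumerate}[(a)]
\item The function $\hat m_k+\varphi$ has a unique minimizer $\bar y$, and $y=\prox_\varphi(z-\nabla\hat m_k(z))$ satisfies \eqref{inexact} for all $z$ close to $\bar y$.
\item Algorithm~\ref{corr} terminates, and its points satisfy
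\begin{equation}\label{inv}
\|R_k(z^j)\|\le\tau_j,\qquad\|z^j-x^k\|^{1+\delta}\le2\tau_j .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The function is lower semicontinuous, strictly convex and coercive. We have $\bar y\neq x^k$ because $r_k>0$. As $z\to\bar y$, the point $y$ tends to $\bar y$, and the subgradient $z-y+\nabla\hat m_k(y)-\nabla\hat m_k(z)$ of $\hat m_k+\varphi$ at $y$ tends to zero. The right-hand side of \eqref{inexact} has a positive limit.

(b) The bounds \eqref{inv} are clear for $j=0$ and follow from admissibility for $j\ge1$. They give $r_k=\|R_k(x^k)\|\le\tau_j+\ell_k(2\tau_j)^{1/(1+\delta)}$, which bounds $j$. Each stage tests finitely many points.
\end{proof}

\section{Global Convergence Results}

From now on we assume that Algorithm~\ref{alg} does not stop at a stationary point. As in \cite{DK}, no global Lipschitz condition on $\nabla f$ is needed.

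\begin{theorem}\label{global}
Under Assumption~\ref{A1}, Algorithm~\ref{alg} is well defined, and
\[
r_{k+1}\le\eta r_k,\qquad F(x^k)\le F(x^0)+\frac{r_0}{1-\eta}\qquad(k\ge0).
\]
Every accumulation point of $\{x^k\}$ is stationary, and one exists if $F$ is coercive.
\end{theorem}

\begin{proof}
Suppose that the loop in (S4) does not end. By \eqref{pg1}, every trial step satisfies
\[
\eta r_k/\mu\le\|u^+-u\|\le\|r(u)\|.
\]
An accepted step thus decreases $F$ by at least $\frac12\eta r_k\|u^+-u\|$. Since $F$ is bounded below, the accepted steps have finite total length. Hence the points $u$ lie in a compact subset of $\Omega$, on which $r$ is bounded. All points $u$ and $u^+$ therefore lie in a compact convex subset of $\Omega$, on which $\nabla f$ has a Lipschitz constant $M$. By \eqref{pg2} and the descent lemma, every trial with $\mu\ge M$ is accepted. So $\mu$ is eventually constant, and infinitely many steps of length at least $\eta r_k/\mu$ are accepted. This is a contradiction.

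Both (S3) and (S4) give $r_{k+1}\le\eta r_k$ and $F(x^{k+1})\le F(x^k)+r_k$. The remaining claims follow by summation and the continuity of $r$.
\end{proof}

\noindent
This is not a complexity bound, since the steps within (S4) are not counted. The sequence $\{x^k\}$ is the counterpart of the subsequence for which \cite{DK} assumes an accumulation point. Since $\nu_k\le\nu_0+k$, the theorem implies
\begin{equation}\label{small}
\sum_{k\ge0}\nu_k^a\,r_k^b<\infty\qquad\text{for all }a\ge0,\ b>0 .
\end{equation}

\section{Local Superlinear Convergence}

Besides Assumption~\ref{A1}, the local theory uses the following hypotheses.

\begin{assumption}\label{A2}
\begin{enumerate}[(a)]
\item The sequence $\{x^k\}$ has an accumulation point $x^*$.
\item There are $\varepsilon>0$ and $L\ge1$ such that $\|\nabla^2f(x)-\nabla^2f(y)\|\le L\|x-y\|^\delta$ for all $x,y\in U:=B_\varepsilon(x^*)\cap\dom\varphi$.
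\item The error bound \eqref{EB} holds for all $x\in U$.
\item $\rho:=(1+\delta)q>1$.
\end{enumerate}
\end{assumption}

\noindent
Put $\ell:=2+\sup_U\|\nabla^2f\|$. For $x^k,y\in U$, nonexpansiveness and Taylor's formula give
\begin{equation}\label{taylor}
\|r(y)-R_k(y)\|\le\|\nabla f(y)-\nabla m_k(y)\|\le L\|y-x^k\|^{1+\delta}.
\end{equation}
For $x,y\in U$ and $v\in\partial F(y)$, the convexity of $\varphi$ gives
\begin{equation}\label{weak}
F(y)-F(x)\le\|v\|\,\|y-x\|+\tfrac\ell2\|y-x\|^2 .
\end{equation}

We call an index $k$ \emph{local} if $x^k\in B_{\varepsilon/2}(x^*)$ and $k\ge\bar k$. The threshold $\bar k$ will be enlarged finitely many times, always by means of \eqref{small}. In particular, we take $r_k\le1$ for $k\ge\bar k$. Every point to which we apply \eqref{EB}, \eqref{taylor} or \eqref{weak} lies in $\dom\varphi$ and within $c\nu_kr_k^{1/(1+\delta)}$ of $x^k$. It therefore belongs to $U$ once $\bar k$ is large.

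We begin with the convex step.

\begin{lemma}\label{convex}
Let Assumption~\ref{A2} hold and let $k$ be local. Put $t:=\|y^k-x^k\|$ and $D:=\dist(x^k,S^*)$. If \eqref{test} holds, then $t\le(2L+6)D$. Whenever $y^k\in U$,
\begin{equation}\label{subg}
\dist(0,\partial F(y^k))\le\big(L+\tfrac32\nu_k\big)t^{1+\delta}+\Lambda_kt .
\end{equation}
\end{lemma}

\begin{proof}
Let $\mu:=\nu_kt^\delta>0$, and let $s\in S^*$ satisfy $\|s-x^k\|=D\le r_k^q/\beta$. The map $T(y):=\nabla m_k(y)+\Lambda_k(y-x^k)+\partial\varphi(y)$ is monotone. By \eqref{inexact} and \eqref{taylor}, there are $e$ and $\xi$ with $\|e\|\le\mu t/2$ and $\|\xi\|\le LD^{1+\delta}$ such that
\[
e-\mu(y^k-x^k)\in T(y^k),\qquad\xi+\Lambda_k(s-x^k)\in T(s).
\]
Monotonicity yields
\[
\mu\|y^k-s\|^2\le\big\langle e-\xi-(\mu+\Lambda_k)(s-x^k),\,y^k-s\big\rangle .
\]
Assume \eqref{test}, that is, $\Lambda_k\le\mu$. If $t\ge D$, then $D^\delta\le\mu$, and hence
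\[
t-D\le\|y^k-s\|\le t/2+LD+2D .
\]
This proves the first claim, which is trivial for $t<D$. The second follows from \eqref{taylor} and
\[
e-(\mu+\Lambda_k)(y^k-x^k)+\nabla f(y^k)-\nabla m_k(y^k)\in\partial F(y^k).\qedhere
\]
\end{proof}

\noindent
Next we study the correction. Call a stage $j$ \emph{early} if $64L\|z^j-x^k\|^{1+\delta}\le\tau_j$. Fix any constant $C>0$. Since $\rho>1$ and $\tau_j\le r_k$, we can enlarge $\bar k$ so that $64L(C\tau_j^q)^{1+\delta}\le\tau_j$. From $(a+b)^{1+\delta}\le2(a^{1+\delta}+b^{1+\delta})$ we then obtain
\begin{equation}\label{early}
j\text{ early},\quad\|z-z^j\|\le C\tau_j^q\qquad\Longrightarrow\qquad L\|z-x^k\|^{1+\delta}\le\tau_j/16 .
\end{equation}
The model need not satisfy an error bound. The next lemma shows that, at early stages, the error bound of the original problem can take its place.

\begin{lemma}\label{stage}
Let Assumption~\ref{A2} hold and let $k$ be local. Put $c_1:=9L+\ell$ and $c_2:=2+c_1/\beta$. Every stage $j$ of Algorithm~\ref{corr} has the following properties.
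\begin{enumerate}[(a)]
\item $\dist(0,\partial F(P_k(z^j)))\le c_1\tau_j$ and $\dist(P_k(z^j),S^*)\le c_1\tau_j^q/\beta$.
\item If $j$ is early and (C3) is executed, then the scan succeeds with $\|z^{j+1}-z^j\|\le c_2\tau_j^q$. It tests at most $(1+4c_2\ell\sqrt n\,\tau_j^{q-1})^n$ points.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $p:=P_k(z^j)$. From $R_k(z^j)-\nabla m_k(z^j)\in\partial\varphi(p)$ we get
\[
\nabla f(p)-\nabla m_k(p)+(I-H_k)R_k(z^j)\in\partial F(p).
\]
By \eqref{inv}, $\|p-z^j\|\le\tau_j$ and $\|p-x^k\|\le3\tau_j^{1/(1+\delta)}$. So \eqref{taylor} bounds the norm of this subgradient by $c_1\tau_j$. Now apply \eqref{rv} and \eqref{EB}.

(b) By (a), some $s\in S^*$ satisfies $\|s-z^j\|\le(c_2-1)\tau_j^q$. There is a grid point $z$ with $\|z-s\|\le\tau_j/(4\ell_k)$, and thus $\|z-z^j\|\le c_2\tau_j^q$. Applying \eqref{early} to $z$ gives $\|z-x^k\|^{1+\delta}\le\tau_j$. Applying it to $s$, and using \eqref{taylor} with $r(s)=0$, gives
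\[
\|R_k(z)\|\le\ell_k\|z-s\|+\|R_k(s)\|\le\tau_j/4+\tau_j/16 .
\]
Hence $z$ is admissible, and the scan ends within $B_{c_2\tau_j^q}(z^j)$. It remains to count the grid points in the cube around this ball.
\end{proof}

\noindent
Both kinds of steps now obey the same two estimates.

\begin{lemma}\label{step}
Under Assumption~\ref{A2}, every local $k$ satisfies
\[
\|d^k\|\le c\,\nu_kr_k^q,\qquad\dist(0,\partial F(\hat x^k))\le c\,\nu_k\|d^k\|^{1+\delta}.
\]
\end{lemma}

\begin{proof}
If \eqref{test} holds, this follows from Lemma~\ref{convex} and \eqref{EB}. Otherwise let $J$ be the last stage of the correction, and put $t:=\|z^J-x^k\|$. Either the correction returns in (C1), or the scan fails. In the second case $J$ is not early, by Lemma~\ref{stage}(b). In both cases
\begin{equation}\label{exit}
\tau_J\le64L\nu_kt^{1+\delta}.
\end{equation}

Let $i\le J$ be the first stage that is not early, and put $i:=J$ if there is none. For $j<i$, step (C2) and Lemma~\ref{stage}(b) give $\|z^{j+1}-z^j\|\le c_2\nu_k\tau_j^q$. Since $q>1/2$,
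\[
\|z^i-x^k\|\le c_2\nu_kr_k^q\sum_{j\ge0}2^{-jq}\le4c_2\nu_kr_k^q .
\]
If $i<J$, then \eqref{inv} yields $t^{1+\delta}\le2\tau_J\le\tau_i<64L\|z^i-x^k\|^{1+\delta}$. Thus $t\le c\nu_kr_k^q$ in either case.

For large $\bar k$ it follows that $64L\nu_kt^\delta\le1/2$. Then \eqref{inv} and \eqref{exit} give $\|\hat x^k-z^J\|\le\tau_J\le t/2$, so that $t/2\le\|d^k\|\le3t/2$. This proves the first estimate. The second follows from Lemma~\ref{stage}(a), \eqref{exit} and $t\le2\|d^k\|$.
\end{proof}

\noindent
We can now prove our main result.

\begin{theorem}\label{main}
Let Assumption~\ref{A2} hold. Then $\{x^k\}$ converges to $x^*$, and there are $C,\gamma>0$ such that every sufficiently late iteration is successful and satisfies
\begin{gather}
\|r(x^{k+1})\|\le C\nu_k^3\|r(x^k)\|^\rho,\qquad\|x^{k+1}-x^*\|\le C\nu_k^2\|x^k-x^*\|^\rho,\label{Q}\\
\|x^k-x^*\|\le\exp(-\gamma\rho^k).\label{Rrate}
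\end{gather}
In particular, for every bounded sequence $\{\nu_k\}$, the residuals and the iterates converge with Q-order $\rho=(1+\delta)q$.
\end{theorem}

\begin{proof}
Let $k$ be local, with $\bar k$ so large that $\|d^k\|\le1$. Lemma~\ref{step}, \eqref{rv} and \eqref{weak} give
\begin{equation}\label{accept}
\max\big\{\|r(\hat x^k)\|,\,F(\hat x^k)-F(x^k)\big\}\le c\nu_k\|d^k\|^{1+\delta}\le c\nu_k^3r_k^\rho .
\end{equation}
By \eqref{small}, the right-hand side is at most $\eta r_k$ for large $\bar k$. So all local iterations are successful.

Enlarge $\bar k$ once more, so that the bounds $c\nu_kr_k^q$ of Lemma~\ref{step}, summed over $k\ge\bar k$, do not exceed $\varepsilon/4$. Choose $k_0\ge\bar k$ with $x^{k_0}\in B_{\varepsilon/4}(x^*)$. By induction, every $k\ge k_0$ is local, and $\sum_k\|x^{k+1}-x^k\|<\infty$. Hence $x^k\to x^*$, and \eqref{accept} gives the first inequality in \eqref{Q}.

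We have $\nu_{k+i}\le(1+i)\nu_k$ and $r_{k+i}\le\eta^{i-1}r_{k+1}$ for $i\ge1$. Together with \eqref{accept}, this yields
\begin{equation}\label{tail}
\|x^{k+1}-x^*\|\le c\sum_{i\ge1}\nu_{k+i}r_{k+i}^q\le c\nu_kr_{k+1}^q\le c\nu_k^2\|d^k\|^\rho .
\end{equation}
By Lemma~\ref{step} and \eqref{small}, the last term is eventually at most $\|d^k\|/2$. The triangle inequality then gives $\|d^k\|\le2\|x^k-x^*\|$, and the second inequality in \eqref{Q} follows.

Finally, take $C\ge1$ and put $a_k:=\log(1/r_k)$ and $b_k:=\log(C\nu_k^3)$. Then $a_{k+1}\ge\rho a_k-b_k$, so for large $k_1$ and all $k\ge k_1$,
\[
a_k\ge\rho^{k-k_1}\Big(a_{k_1}-\sum_{i\ge0}\rho^{-i-1}b_{k_1+i}\Big).
\]
The series is $O(\log k_1)$, whereas $a_{k_1}$ grows at least linearly by Theorem~\ref{global}. The bracket is therefore positive for large $k_1$. Now \eqref{Rrate} follows from the second bound in \eqref{tail}.
\end{proof}

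\noindent
The theorem holds for any size of $\nu_k\ge1$. The following bounds on the work need $\nu_k$ to exceed a threshold, which happens automatically if $\nu_k\to\infty$.

\begin{theorem}\label{cost}
Let Assumption~\ref{A2} hold. There is $\bar\nu$, depending only on $L$, $\ell$ and $\beta$, such that the following holds for all large $k$ with $\nu_k\ge\bar\nu$.
\begin{enumerate}[(a)]
\item If $\nabla^2f\succeq0$ on $S^*\cap U$, then the correction is not called, and
\[
\dist(x^{k+1},S^*)\le c\nu_k\dist(x^k,S^*)^\rho .
\]
\item If $q=1$ and $F\ge F(x^*)$ on $U$, with equality on $S^*\cap U$, then (C3) is not executed, and (C2) ends after at most $\bar\nu$ steps.
\item In general, stage $j$ needs $O(\nu_k+\tau_j^{-n(1-q)})$ proximal evaluations, with a constant depending only on $n$, $L$, $\ell$ and $\beta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $c_3:=c_1^2\big(1/\beta+\ell/(2\beta^2)\big)$ and $\bar\nu:=\max\{64L,\,1+16c_3\ell\}$. Every stage that does not return in (C1) is then early. Thus (c) follows from Lemma~\ref{stage}(b).

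(a) Let $t$ and $D$ be as in Lemma~\ref{convex}. Comparing $H_k$ with the Hessian at a nearest stationary point gives $\Lambda_k\le LD^\delta$. If $t<D/2$, then \eqref{EB}, \eqref{rv} and \eqref{subg} imply
\[
D/2\le\dist(y^k,S^*)\le c\nu_kD^\rho .
\]
This fails for large $k$, because $0<D\le r_k^q/\beta$. Hence $t\ge D/2$ and $\Lambda_k\le2Lt^\delta$, so \eqref{test} holds. The estimate of the distance follows from Lemma~\ref{convex}, \eqref{rv} and \eqref{EB}.

(b) Consider (C2) at stage $j$, and write $\tau:=\tau_j$. Lemma~\ref{stage}(a) and \eqref{weak}, applied to $w^0$ and a nearest stationary point, give $F(w^0)-F(x^*)\le c_3\tau^2$. Put $\Sigma_N:=\sum_{i<N}\|w^{i+1}-w^i\|$. We claim that
\begin{equation}\label{length}
\|R_k(w^i)\|>\tau/2\ \text{ for all }i<N\qquad\Longrightarrow\qquad\Sigma_N\le8c_3\tau .
\end{equation}
This is clear for $N=0$. Assume it for $N-1$, and let the premise hold for $N$. Then \eqref{pg1} and \eqref{inv} give
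\[
\|w^N-w^{N-1}\|\le\|R_k(w^{N-1})\|\le\tau+\ell(1+8c_3)\tau .
\]
The polygon through $w^0,\dots,w^N$ therefore lies in $\dom\varphi$ and within a fixed multiple of $\tau$ of $z^j$. By \eqref{taylor} and \eqref{early}, we have $\|\nabla f-\nabla m_k\|\le\tau/16$ along it. By \eqref{pg2} and \eqref{pg1}, step $i$ decreases $m_k+\varphi$ by at least $\frac{\ell_k}2\|w^{i+1}-w^i\|^2\ge\frac\tau4\|w^{i+1}-w^i\|$. Thus
\[
c_3\tau^2\ge F(w^0)-F(w^N)\ge\big(\tfrac14-\tfrac1{16}\big)\tau\Sigma_N,
\]
which proves \eqref{length}.

Each of these steps is longer than $\tau/(2\ell)$. Hence there is a first $N$ with $\|R_k(w^N)\|\le\tau/2$, and it satisfies $N\le16c_3\ell$ and $\|w^N-z^j\|\le(1+8c_3)\tau$. By \eqref{early}, $w^N$ is admissible, and (C2) accepts it.
\end{proof}

\noindent
Part (b) is the setting of Luo and Tseng \cite{LT} at a local minimizer. Part (a) covers the setting of \cite{DK}. Indeed, an error bound for $X^*$ implies \eqref{EB} and $S^*\cap U\subseteq X^*$, and $q>\max\{\vartheta,1-\vartheta\}$ implies $q>1/2$. With $\delta=1$ we obtain the order $2q$ from one convex subproblem per iteration.

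\begin{corollary}\label{total}
Let Assumption~\ref{A2} hold, and let $\{\nu_k\}$ be bounded with $\nu_k\ge\bar\nu$ for large $k$. As $\tol\downarrow0$, a point with $\|r(x)\|\le\tol$ is generated within $O(\log\log(1/\tol))$ iterations. Up to that moment, the corrections use $O(\log(1/\tol))$ proximal evaluations if $q=1$, and $O(\tol^{-n(1-q)})$ if $q<1$.
\end{corollary}

\begin{proof}
The first claim follows from \eqref{Q}. Let $K$ be the first iteration in which such a point occurs as $P_k(z^j)$ or $x^{k+1}$. We may disregard a fixed number of initial iterations. Put $\tilde r_{k+1}:=\max\{r_{k+1},\tol\}$. By Lemma~\ref{stage}(a), the stages of iteration $k\le K$ that have to be counted satisfy $\tilde r_{k+1}/c_1\le\tau_j\le r_k$.

If $q=1$, each of these stages costs $O(1)$. There are at most $1+\log_2(c_1r_k/\tilde r_{k+1})$ of them, and the sum over $k$ telescopes. If $q<1$, they cost $O(\tilde r_{k+1}^{-n(1-q)})$ together. Since $\tilde r_{k+1}\ge\eta^{k+1-K}\tol$, the sum over $k$ is bounded by a geometric series.
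\end{proof}

\section{Optimality Results}

We first show that the error bound \eqref{EB} is not sufficient for cubic regularization, even if its nonconvex subproblems are solved globally.

\begin{example}\label{ex}
Let $n=1$, $S:=\{0\}\cup\{\pm1/j\mid j\in\N\}$, and
\[
F(x):=\int_0^{|x|}\dist(t,S)\,dt,\qquad f(x):=-\tfrac12x^2,\qquad\varphi:=F-f .
\]
Since $F'$ is $1$-Lipschitz, $\varphi$ is convex and $\varphi'$ is $2$-Lipschitz. We have $S^*=S$, and \eqref{vr} gives $\dist(x,S^*)=|F'(x)|\le3|r(x)|$. As $F$ is coercive, Algorithm~\ref{alg} with $\delta=1$ and constant $\nu_k$ terminates or converges quadratically from every starting point.

The curvature conditions of \cite{DK,LPWY,LPQ,LW} fail everywhere, since $f''=-1$. The KL property fails at the minimizer $0$, since the stationary values $F(1/j)$ decrease strictly to $F(0)$.

Now fix $M>0$ and $0<x^0<3/(4M)$. The quadratic model of $f$ is exact, so cubic regularization takes a global minimizer $x^{k+1}$ of $F+\frac M3|\cdot{}-x^k|^3$. Then $0\le x^{k+1}\le x^k$. Because $\dist(t,S)\le t^2$,
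\[
M(x^k-x^{k+1})^2=F'(x^{k+1})\le(x^{k+1})^2,\qquad\text{so}\qquad x^{k+1}\ge\frac{x^k}{1+M^{-1/2}} .
\]
The limit $\bar x$ satisfies $F(\bar x)\le F(y)+\frac M3|y-\bar x|^3$ for all $y$, and thus lies in $S$. Suppose that $\bar x=1/j$. With $y=1/(j+1)$ and $h=\bar x-y$, we get $h^2/4\le Mh^3/3$, contrary to $h<x^0$. Hence these iterates converge to $0$, and no faster than linearly.
\end{example}

\subsection{The Order of Convergence}

A \emph{second-order method} knows $\varphi$ completely and has unlimited computing power. In step $k=1,2,\dots$ it chooses a point $x^k$ and receives $f(x^k)$, $\nabla f(x^k)$ and $\nabla^2f(x^k)$. The point is a measurable function of the earlier answers and, for a randomized method, of a random seed. Algorithm~\ref{alg} eventually makes one such query per iteration. The next theorem therefore matches \eqref{Rrate}.

\begin{theorem}\label{lower1}
Let $\delta,q\in(0,1]$, $\rho=(1+\delta)q$ and $\alpha\in(0,1)$. There are a constant $C$, a convex $\varphi\colon\R\to\R$ and a family $\mathcal F$ of convex functions with the following properties. For each $f\in\mathcal F$, problem \eqref{problem} has a unique stationary point $x^*$ and satisfies Assumptions~\ref{A1} and \ref{A2}(b),(c), with constants independent of $f$. Moreover:
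\begin{enumerate}[(a)]
\item If $\rho>1$, then for every randomized second-order method there is $f\in\mathcal F$ such that, with probability at least $1-\alpha$, $|x^k-x^*|\ge\exp(-C\rho^k)$ for all $k\ge1$.
\item If $\rho\le1$, then for every deterministic second-order method there is $f\in\mathcal F$ such that $|x^k-x^*|\ge\exp(-Ck)$ for all $k\ge1$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Construction.} Fix $\chi\in C^\infty(\R)$ with $\chi(u)=u$ for $|u|\le1$ and $\chi(u)=0$ for $|u|\ge2$. Choose $\theta\in(0,1/100]$ with $16\theta\sup|\chi''|\le1$. Let $0=i_0<i_1<\dots$ be integers, to be specified at the end. Put $h_0:=1$ and
\[
h_{i+1}:=\begin{cases}\theta h_i^{\max\{\rho,1\}}&\text{if }i\in\{i_0,i_1,\dots\},\\ \theta h_i&\text{otherwise.}\end{cases}
\]
For a sequence of signs $\sigma\in\{\pm1\}^\N$, define
\[
a_i:=3\sum_{l=1}^i\sigma_lh_l,\qquad x_\sigma:=\lim_{i\to\infty}a_i,\qquad Z_i:=[a_i-2h_i,a_i+2h_i].
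\]
Then $|x_\sigma-a_i|\le4h_{i+1}$, and $|a_l-a_i|\le4h_{i+1}$ for $l\ge i$. If two sign sequences differ among their first $i$ entries, then their limits are at least $5h_i$ apart, and so are their points $a_i$. In particular, their intervals $Z_i$ are disjoint.

Let $\mathcal C$ be the set of all $x_\sigma$, and put $\omega:=\min\{1,\dist(\cdot,\mathcal C)\}$. Define $f_0$ and $\varphi$ by
\[
f_0''=\omega^\delta,\qquad\varphi''=\omega^{1/q-1}\quad(\varphi''=1\text{ if }q=1),
\]
with zero value and slope at the origin. Neither depends on $\sigma$. With $\Phi:=f_0'+\varphi'$, let $\mathcal F$ consist of the functions
\[
f_\sigma:=f_0+\sum_{j\ge0}b_j,\qquad b_j(x):=-\gamma_jh_{i_j}\chi\Big(\frac{x-a_{i_j}}{h_{i_j}}\Big),\qquad\gamma_j:=\Phi(a_{i_{j+1}})-\Phi(a_{i_j}).
\]

\emph{Smoothness and convexity.} Write $h:=h_{i_j}$ and $h':=h_{i_j+1}$. The segment between $a_{i_j}$ and $a_{i_{j+1}}$ has length at most $4h'$, and $\omega\le4h'$ on it. Since $h'=\theta\min\{h,h^\rho\}$,
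\[
|\gamma_j|\le(4h')^{1+\delta}+(4h')^{1/q}\le8\theta h^{1+\delta}.
\]
Hence $|b_j''|\le h^\delta/2$, and the functions $b_j''$ have a common $\delta$-H\"older constant. Each $b_j''$ vanishes outside $A_j:=\{x\mid h\le|x-a_{i_j}|\le2h\}$, and these sets are pairwise disjoint. So the series converges in $C^2$, and $f_\sigma''$ is $\delta$-H\"older, uniformly in $\sigma$. The distance from a point of $\mathcal C$ to $a_{i_j}$ is at most $4\theta h$ or at least $4h$. Thus $\omega\ge h/2$ and $f_0''\ge|b_j''|$ on $A_j$, so $f_\sigma$ is convex.

\emph{Error bound.} Since $b_j'(x_\sigma)=-\gamma_j$, the function $F=f_\sigma+\varphi$ satisfies
\[
F'(x_\sigma)=\Phi(x_\sigma)-\sum_{j\ge0}\gamma_j=\Phi(0)=0 .
\]
Let $t:=|x-x_\sigma|\in(0,1]$, and choose $i$ with $h_{i+1}<t\le h_i$. Each point of $\mathcal C$ is either at least $5t$ away from $x_\sigma$, or within $4h_{i+2}\le t/20$ of one of the two points $a_i\pm3h_{i+1}$. Remove the intervals of radius $t/10$ around these two points from the segment between $x_\sigma$ and $x$. The rest has measure at least $t/2$, and $\omega\ge t/20$ on it. As $f_\sigma$ is convex,
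\[
|F'(x)|\ge|\varphi'(x)-\varphi'(x_\sigma)|\ge\frac t2\Big(\frac t{20}\Big)^{1/q-1}.
\]
So $x_\sigma$ is the only stationary point of the convex function $F$. Inequality \eqref{vr} with $M=1$ yields \eqref{EB} on $B_1(x_\sigma)$.

\emph{Information.} Outside $Z_{i_k}$, the function $f_\sigma$ equals $f_0+\sum_{j<k}b_j$, which depends only on the first $i_k$ signs. Consider the auxiliary run in which the $k$-th query $\tilde x^k$ is answered with this truncated function. Then $\tilde x^k$ depends only on the seed and the first $i_{k-1}$ signs. If
\begin{equation}\label{miss}
\tilde x^k\notin Z_{i_k}\qquad\text{for all }k\ge1,
\end{equation}
then the auxiliary run coincides with the run on $f_\sigma$, and $|x^k-x_\sigma|\ge h_{i_k}$ for all $k\geq1$.

For (b), take $i_k=k$, so that $h_k=\theta^k$. The two possible intervals $Z_k$ are disjoint. Hence the signs can be chosen one after another so that \eqref{miss} holds.

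For (a), choose $N\in\N$ with $2^{-N}\le\alpha$, and take $i_k-i_{k-1}=k+N$. Draw the signs uniformly, independently of each other and of the seed. Given the seed and the first $i_{k-1}$ signs, $Z_{i_k}$ is uniformly distributed over $2^{k+N}$ disjoint intervals. So \eqref{miss} fails with probability at most $\sum_{k\ge1}2^{-k-N}\le\alpha$. By Fubini's theorem, this bound holds for some fixed $\sigma$. Finally, $u_k:=\log(1/h_{i_k})$ satisfies $u_k=\rho u_{k-1}+(k+N)\log(1/\theta)$, and therefore $u_k\le C\rho^k$.
\end{proof}

\subsection{The Number of Convex Subproblems}

We now let $f$ be known and count the accesses to $\varphi$. In a \emph{probe}, a method either names a point $y$, or names a convex function $g\colon\R^n\to\R$ and receives the minimizer $y$ of $g+\varphi$. In both cases it also learns $\varphi(y)$ and $\partial\varphi(y)$, and we call $y$ the \emph{location} of the probe. Proximal evaluations are probes, and so are exact solutions of the subproblems of \cite{DK,LPWY} and of (S1).

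\begin{theorem}\label{lower2}
For $n\in\N$ and $q\in(0,1)$, there are $M,\beta>0$ with the following property. Let $f:=-M\|\cdot\|^2$, $\tau\in(0,1/2]$ and $0\le N<\lfloor\tau^{q-1}/3\rfloor^n$. For every deterministic method there is a strongly convex $\varphi$ such that Assumption~\ref{A1} holds, \eqref{EB} holds on all of $\R^n$, and the first $N$ locations $y$ satisfy
\[
\frac{\tau}{1+3M}\le\|r(y)\|\le\tau .
\]
\end{theorem}

\begin{proof}
We need a smooth function $W$ that equals $x_1$ for $\|x\|\ge1$ and has critical points, all of them nondegenerate. Take a smooth $W_0$ that equals $x_1$ outside $B_{1/2}(0)$ and has $W_0(0)<-1$. Let $\zeta$ be a smooth cutoff that equals one near $B_{1/2}(0)$ and vanishes for $\|x\|\ge1$. By Sard's theorem, $\nabla W_0$ has arbitrarily small regular values $w$. For these, $W(x):=W_0(x)-\zeta(x)w^\top x$ has the required properties, since its minimum over $B_1(0)$ is attained in the interior. By nondegeneracy and compactness, there is $\kappa\ge1$ such that every $x\in B_1(0)$ is within $\kappa\|\nabla W(x)\|$ of a critical point. Put $M:=\max\{1,\sup\|\nabla^2W\|\}$.

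Run the method for $N$ probes on $\varphi_0(x):=\tau x_1+M\|x\|^2$, and choose $T$ such that all locations satisfy $y_1>-T$. Tile the half-space $\{x_1\ge-T\}$ by half-open cubes of edge $\tau^q$. Each tile contains more than $N$ disjoint half-open cubes of edge $3\tau$. In each tile, select one that contains no location, and call its centre $z$. Define
\[
F(x):=\begin{cases}
\tau z_1+\tau^2W\big((x-z)/\tau\big)&\text{if }x\in B_\tau(z)\text{ for a selected centre }z,\\
-\tau T-\frac12\tau^2+\frac12(x_1+T+\tau)_+^2&\text{if }x_1<-T,\\
\tau x_1&\text{otherwise.}
\end{cases}
\]
This function is bounded below and has an $M$-Lipschitz gradient. So $\varphi:=F-f$ is strongly convex, and its gradient is $3M$-Lipschitz. It coincides with $\varphi_0$ near each location. By convexity, the first $N$ probes have the same answers for $\varphi$ as for $\varphi_0$. At their locations $\|\nabla F\|=\tau$, and \eqref{rv} and \eqref{vr} give the bounds on $\|r(y)\|$.

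In the first two cases of the definition of $F$, we have
\[
\dist(x,S^*)\le\min\{1,\kappa\|\nabla F(x)\|\}\le\kappa^q\|\nabla F(x)\|^q .
\]
In the third case, $\dist(x,S^*)\le\sqrt n\,\tau^q=\sqrt n\,\|\nabla F(x)\|^q$, because every tile contains a stationary point. By \eqref{vr}, the error bound \eqref{EB} holds with a constant that depends only on $n$ and $q$.
\end{proof}

\noindent
Reducing a residual of size $\tau$ by a fixed factor can thus require on the order of $\tau^{-n(1-q)}$ convex subproblems. Among bounds that depend only on $n,q,L,\ell,\beta$, the exponent in Theorem~\ref{cost}(c) is therefore optimal. The hard instance varies with $\tau$, so the theorem does not exclude bounds that involve $F(x^0)-\inf F$.

\section{Final Remarks}

For a $\delta$-H\"older Hessian, an error bound of order $q$ on the ordinary stationary set allows a deterministic method to guarantee superlinear convergence exactly when $(1+\delta)q>1$. The best possible order is then $(1+\delta)q$. Strong stationarity affects neither the threshold nor the order, but it makes the step cheaper to compute.

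The results are theoretical, and we report no numerical tests. The limit is only guaranteed to be stationary, and $F$ may increase by summable amounts along the iterates. The grid scan is practical only in low dimension. Since Theorem~\ref{lower2} treats $\varphi$ as a black box, it leaves room for faster corrections when $\varphi$ has explicit structure, as the $\ell_1$-norm and group norms do. Any correction that satisfies the two estimates of Lemma~\ref{step} inherits Theorem~\ref{main}.

\end{document}
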